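\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1.0in]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ca}{\mathcal{A}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\base}{\mathrm{base}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[1]{\langle #1 \rangle}

\title{Strong adaptivity with switching costs: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider prediction with $N$ experts over $T$ rounds, where changing
experts costs $D$. Daniely and Mansour gave an algorithm with $O(N\log T)$
work per round whose regret on each time interval $I$ is
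$O(\sqrt{(D+1)|I|\log(NT)})$. They used it to equip competitive algorithms
for metrical task systems with regret guarantees.

We prove their theorem from first principles in about one page. The algorithm
is a single multiplicative update. Each expert is copied once per learning
rate, the copy with rate $\eta$ is charged a toll of $2D\eta$ per round, and
no weight is allowed to fall below $1$. The proof rests on the observation
that, in every round, the average toll covers the switching cost.

The same lemma yields their theorem on combining online algorithms, and a
sharper form of their result for metrical task systems. In particular, on
intervals of length at least $D\log T$, preserving the competitive ratio no
longer costs a factor of $\sqrt{D}$ in the regret.
\end{abstract}

\section{Introduction}

An online learner in a changing environment should do well on every stretch
of time, and not only over the whole run. An algorithm for the experts
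problem is called {\em strongly adaptive} if its regret on each interval $I$
is about $\sqrt{|I|}$. When changing experts has a cost, this requirement
creates a conflict. Short intervals call for an algorithm that moves quickly,
while long intervals seem to call for one that rarely moves.

Daniely and Mansour~\cite{DM19} showed that the conflict can be resolved, and
deduced that an algorithm for a metrical task system can have low regret on
all intervals without giving up its competitive ratio. Their proof has
several layers. It begins with a two-expert algorithm of Kapralov and
Panigrahy~\cite{KP11}, defined through a differential equation. This
algorithm is reanalyzed with switching costs and a projection, and is turned
into a procedure that merges two algorithms. The procedure is then applied in
a chain to $\log T$ instances of Fixed Share, while tracking how fast every
intermediate algorithm moves.

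Our goal is to obtain the same theorem, with the same regret and running
time, from a direct argument. We use one vector of weights and one update
rule. There are no subordinate learners, restarts or decompositions of time
into blocks, and the only fact from calculus that we need is
$\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. The proofs rely on no other
results.

\medskip\noindent{\bf Related Work.}
We know of three later routes to strong adaptivity with switching costs, all
developed for online convex optimization. Zhang, Jiang, Yi and
Yang~\cite{ZJYY22} keep the chain of Kapralov--Panigrahy predictors, and ease
its analysis by replacing the projection with conservative updates. Zhang,
Cutkosky and Paschalidis~\cite{ZCP22} use a hierarchy of coin-betting
algorithms on geometric covering intervals. Jacobsen, Esposito, Qiu and
Zhang~\cite{JEQZ26} aggregate learners on such intervals by a sleeping-experts
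algorithm, each coordinate of which runs follow-the-regularized-leader with
an adaptive regularizer. These works also have guarantees that we do not
pursue, such as dynamic regret and time-varying costs. The last two are the
closest to ours in spirit: in~\cite{ZCP22} a bettor pays for movement out of
its wealth, and in~\cite{JEQZ26} the movement of the mixture enters the
feedback of each coordinate. For strongly convex losses, Li and
Zhang~\cite{LZ26} show that a meta-algorithm with a single learning rate
suffices.

The ingredients of our algorithm are known. Without tolls and floor it is
ML-Prod of Gaillard, Stoltz and van Erven~\cite{GSE14}, which extends
Prod~\cite{CMS07}, and two of the three steps in our main lemma follow their
analysis. The same update underlies the strongly adaptive algorithm
of~\cite{DGS15}, which has no switching costs. Weighting pairs of an expert
and a learning rate appears in~\cite{KE15,CLW21}, and~\cite{CLW21} also adds
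to the losses a correction proportional to the rate, there in order to get
second-order bounds. Keeping weights away from zero goes back
to~\cite{LW94,HW98}, and protecting one expert by a large initial weight
to~\cite{EKMW08,SNL14}. Paying for switches by total variation distance is
standard, and Blum and Burch~\cite{BB00} used it to combine online algorithms
up to a factor of $1+\epsilon$, for a single $\epsilon$. Our contribution is
the observation that in ML-Prod a toll proportional to the learning rate pays
for all of the switching, so that these ingredients are enough.

\section{Model and Results}\label{sec:results}

\subsection{Experts with switching costs}

There are $N$ experts, a switching cost $D\ge0$ and a known horizon $T\ge2$.
In round $t$ an algorithm $\ca$ selects an expert $i_t\in[N]$, possibly at
random, and then sees a loss vector $l_t\in[0,1]^N$. As in~\cite{DM19}, the
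loss vectors are fixed in advance. Let $d(i,i')=D\cdot1[i\ne i']$. The cost
of $\ca$ on an interval $I=\{a,\ldots,b\}\subseteq[T]$ is
\begin{equation}\label{eq:cost}
\cost_I(\ca)=\E\left[\sum_{t=a}^{b}l_t(i_t)+\sum_{t=a+1}^{b}d(i_{t-1},i_t)\right],
\end{equation}
and its {\em regret on $I$} is $\cost_I(\ca)-\min_i\sum_{t\in I}l_t(i)$.
Logarithms are natural unless a base is shown. Running time counts arithmetic
operations, comparisons and uniform samples from $[0,1]$.

The following is the main theorem of Daniely and Mansour
\cite[Theorem~2.1]{DM19}, with an explicit constant.

\begin{theorem}\label{thm:main}
For all $N$, $D$ and $T$, some algorithm running in time $O(N\log T)$ per
round has regret at most
\[
6\sqrt{(D+1)\,|I|\,\log(NT^2)}
\]
on every interval $I\subseteq[T]$. In addition, its cost on $I$ is at most
$2|I|$.
\end{theorem}

\subsection{Metrical task systems and competitive ratio}

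In a metrical task system (MTS) the experts are replaced by $N$ states, $d$
is a pseudometric on them of diameter at most $D$, and the algorithm sees
$l_t\in[0,1]^N$ before it selects $i_t$. Cost and regret are defined as
above. An algorithm is {\em $\alpha$-competitive} if, on every loss sequence
that the system allows, its cost on $[T]$ is at most $\alpha$ times that of
the best sequence of states, plus a constant independent of $T$.

No move costs more than $D$, so Theorem~\ref{thm:main} holds for every MTS.
To obtain a competitive ratio as well, we combine algorithms.

\begin{theorem}\label{thm:combine}
Let $\ca_\base,\ca_1,\ldots,\ca_m$ be online algorithms for the experts
problem or for an MTS, and let $\epsilon_1,\ldots,\epsilon_m\in(0,1]$. There
is an algorithm $\ca$ such that
\begin{enumerate}
\item $\cost_{[T]}(\ca)\le\cost_{[T]}(\ca_\base)+\frac{D+1}{2}$.
\item For every $j\in[m]$ and every interval $I$,
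\[
\cost_I(\ca)\le(1+\epsilon_j)\,\cost_I(\ca_j)
+O\left(\frac{(D+1)\log(mT)}{\epsilon_j}\right).
\]
\end{enumerate}
In each round $\ca$ follows one of the given algorithms, which it selects in
time $O(m)$ using only their past costs.
\end{theorem}

This contains the combination theorem \cite[Theorem~3.3]{DM19}; see
Remark~\ref{rem:DM}. Together with Theorem~\ref{thm:main} it gives the best
of both worlds.

\begin{corollary}\label{cor:mts}
Any $\alpha$-competitive algorithm for an MTS can be turned, with
$O(N\log T)$ additional time per round, into an $\alpha$-competitive
algorithm whose regret on every interval $I$ is
\[
O\left(\sqrt{(D+1)|I|\log(NT)}+D\min\{|I|,\log T\}\right).
\]
\end{corollary}

In \cite[Corollary~2.4]{DM19} the second term is $D\sqrt{|I|\log T}$, which
is never smaller than ours. Daniely and Mansour asked whether the resulting
gap of $\sqrt D$ from Theorem~\ref{thm:main} can be closed.
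Corollary~\ref{cor:mts} closes it whenever $|I|\ge D\log T$, since the first
term then dominates. We do not revisit their lower bound, their
implementation for paging, or their reduction from $k$-median to $k$-server.

\section{Overview of the Proofs}

{\bf The difficulty.}
Multiplicative weights with rate $\eta$ switches with probability $O(\eta)$
per round. Its regret on an interval $I$, once weights are kept away from
zero, is therefore of order $(D+1)\eta|I|+\log(NT)/\eta$. This is the bound
we want, but the right $\eta$ depends on $|I|$. Moreover, as shown
in~\cite{DM19}, a strongly adaptive algorithm can be forced to switch far
more than $\sqrt T$ times. So one cannot bound the switching cost on its own
and add it to the regret.

\medskip\noindent{\bf Tolls.}
We keep a weight $w$ for each pair of an expert $i$ and a rate $\eta$, and
play the pair with probability proportional to $\eta w$. In one round this
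weight changes by at most a $2\eta$ fraction of itself. Hence the probability
of a switch is at most the average of $2\eta$ under the current distribution.
Now add a toll of $2D\eta$ to the loss of every pair with rate $\eta$. The
expected toll is at least the expected switching cost, so it is enough to
control the tolled loss, and this is a problem without switching costs. The
tolls that the algorithm pays may be large, but we never have to estimate
them. The regret bound involves only the toll of the pair that we compare to,
which is $2D\eta|I|$, and we may choose this $\eta$ after seeing $I$.

\medskip\noindent{\bf Combining algorithms.}
For Theorem~\ref{thm:combine} the given algorithms take the place of the
pairs. The base algorithm gets a very small rate and a polynomially large
initial weight. This makes the regret with respect to it constant, and
affects the other bounds only inside the logarithm. Making the tolls
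proportional to the current costs gives the multiplicative form of the bound.

\section{Future Directions}

Corollary~\ref{cor:mts} matches Theorem~\ref{thm:main} on intervals of length
at least $D\log T$. On shorter intervals the combined algorithm may inherit
expensive moves from $\ca_\base$, and we do not know whether this can be
avoided without changing the competitive ratio. It would also be interesting
to see whether tolls give equally short proofs of the bounds for time-varying
movement costs in~\cite{JEQZ26}.

\section{Online Linear Optimization with Tolls}\label{sec:tolls}

In this section there are $M$ {\em candidates}, and candidate $j$ has loss
$c_t(j)\ge0$ in round $t$. We write $\|p-q\|=\frac12\|p-q\|_1$ for the total
variation distance, and $x_+=\max\{x,0\}$.

\subsection{From distributions to candidates}\label{sec:sampling}

Our algorithm computes distributions $p_1,p_2,\ldots$ on the candidates as a
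deterministic function of the past losses. They are turned into random
candidates $j_1,j_2,\ldots$ in the usual way. Draw $j_1$ from $p_1$. Given
$j_t$, keep it with probability $\min\{1,p_{t+1}(j_t)/p_t(j_t)\}$, and
otherwise draw $j_{t+1}$ with probabilities proportional to
$(p_{t+1}-p_t)_+$. If $j_t$ has law $p_t$, a new draw takes place with
probability
\[
\sum_j(p_t(j)-p_{t+1}(j))_+=\sum_j(p_{t+1}(j)-p_t(j))_+=\|p_{t+1}-p_t\|,
\]
so $\Pr(j_{t+1}=j)=\min\{p_t(j),p_{t+1}(j)\}+(p_{t+1}(j)-p_t(j))_+=p_{t+1}(j)$.
Thus, if each change of candidate costs $D$, the expected cost on
$I=\{a,\ldots,b\}$ is
\begin{equation}\label{eq:sampled}
S_I:=\E\left[\sum_{t=a}^bc_t(j_t)+D\sum_{t=a+1}^b1[j_t\ne j_{t-1}]\right]
\le\sum_{t\in I}\Big(\inner{p_t,c_t}+D\|p_{t+1}-p_t\|\Big).
\end{equation}

\subsection{The algorithm}

\begin{algorithm}[H]
\caption{ML-Prod with tolls and a floor}\label{alg:toll}
{\bf Parameters:} rates $\eta_j>0$, initial weights $w_1(j)\ge1$, and a rule
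for setting tolls.
\begin{algorithmic}[1]
\FOR{$t=1,\ldots,T$}
\STATE Play $p_t(j)=\eta_jw_t(j)\big/\sum_k\eta_kw_t(k)$
\STATE Observe the losses $c_t(j)$ and set the tolls $f_t(j)\ge0$
\STATE Let $\lambda_t=\inner{p_t,c_t+f_t}$ and $r_t(j)=\lambda_t-c_t(j)-f_t(j)$
\STATE Update $w_{t+1}(j)=\max\{1,\,(1+\eta_jr_t(j))\,w_t(j)\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

With either of the toll rules used below, a round takes time $O(M)$,
including the sampling.

\begin{lemma}\label{lem:toll}
Let $W=MT+\sum_jw_1(j)$, and suppose that for all $t$ and $j$,
\begin{equation}\label{eq:cond}
\eta_j|r_t(j)|\le\tfrac12\qquad\text{and}\qquad D\eta_j|r_t(j)|\le f_t(j).
\end{equation}
Then for every interval $I=\{a,\ldots,b\}$ and every candidate $j$,
\[
S_I\;\le\;\sum_{t\in I}\lambda_t\;\le\;
\sum_{t\in I}\Big(c_t(j)+f_t(j)+\eta_jr_t(j)^2\Big)
+\frac1{\eta_j}\log\frac{W}{w_a(j)}.
\]
\end{lemma}

\begin{proof}
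{\em The tolls cover the switches.} Let $v_t(j)=\eta_jw_t(j)$ and
$V_t=\sum_jv_t(j)$, so that $p_t=v_t/V_t$. The triangle inequality through
the point $v_{t+1}/V_t$ gives
\[
\|p_{t+1}-p_t\|\le\frac{|V_{t+1}-V_t|+\|v_{t+1}-v_t\|_1}{2V_t}
\le\frac{\|v_{t+1}-v_t\|_1}{V_t}.
\]
Since $w_t(j)\ge1$, taking the maximum with $1$ can only bring the new weight
closer to the old one. Hence
$|v_{t+1}(j)-v_t(j)|\le\eta_j|r_t(j)|\,v_t(j)$, and by~\eqref{eq:cond},
\[
D\|p_{t+1}-p_t\|\le\sum_jp_t(j)\,D\eta_j|r_t(j)|\le\inner{p_t,f_t}.
\]
With~\eqref{eq:sampled}, this proves the first inequality.

{\em The weights stay small.} We have
$\sum_j\eta_jw_t(j)r_t(j)=V_t\inner{p_t,r_t}=0$, so multiplying each weight
by $1+\eta_jr_t(j)$ preserves their sum. These factors are positive, so the
floor then adds at most $1$ to each weight. The total weight therefore grows
by at most $M$ per round, and no weight ever exceeds $W$.

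{\em Regret makes a weight grow.} Since $\log(1+x)\ge x-x^2$ for
$|x|\le\frac12$,
\[
\log\frac{W}{w_a(j)}\ge\log\frac{w_{b+1}(j)}{w_a(j)}
\ge\sum_{t\in I}\log(1+\eta_jr_t(j))
\ge\eta_j\sum_{t\in I}\Big(r_t(j)-\eta_jr_t(j)^2\Big).
\]
Dividing by $\eta_j$ and using $\lambda_t=c_t(j)+f_t(j)+r_t(j)$ gives the
second inequality.
\end{proof}

\section{Experts and Metrical Task Systems}

Throughout this section, $B=D+1$ and $K=\lceil\log_2T\rceil$.

\subsection{Experts}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:toll} on the $M=NK$ candidates $(i,\eta)$, where
$i\in[N]$ and $\eta\in\{2^{-k}/(2B):k\in[K]\}$. The candidate $(i,\eta)$ has
rate $\eta$, initial weight $1$, loss $l_t(i)$ and toll $2D\eta$. Our
algorithm $\ca$ plays the expert of the sampled candidate. It changes experts
only when the candidate changes, so $\cost_I(\ca)\le S_I$.

Every rate is at most $1/(4B)$, so all tolled losses $l_t(i)+2D\eta$ lie in
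$[0,2]$. Hence $\lambda_t\le2$ and $|r_t(j)|\le2$, and~\eqref{eq:cond} holds.
Also $W=NK(T+1)\le NT^2$. Writing $\Gamma=\log(NT^2)\ge1$,
Lemma~\ref{lem:toll} gives $\cost_I(\ca)\le2|I|$ and, for every candidate
$(i,\eta)$,
\[
\cost_I(\ca)-\sum_{t\in I}l_t(i)\le(2D+4)\eta|I|+\frac{\Gamma}{\eta}
\le4B\eta|I|+\frac{\Gamma}{\eta}.
\]
If $|I|\le4B\Gamma$, the regret is at most $2|I|\le4\sqrt{B|I|\Gamma}$.
Otherwise $\eta^*=\sqrt{\Gamma/(4B|I|)}$ lies between $1/(2BT)$ and $1/(4B)$,
so one of the rates is in $[\eta^*/2,\eta^*]$. The regret is then at most
$4B\eta^*|I|+2\Gamma/\eta^*=6\sqrt{B|I|\Gamma}$.
\end{proof}

\subsection{Combining algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:combine}]
Put $\ca_0=\ca_\base$ and $\epsilon_0=1/(4T)$. By conditioning on their
random choices, we may assume that $\ca_0,\ldots,\ca_m$ are deterministic.
They are our $M=m+1$ candidates. Let $x_t^j$ be the state of $\ca_j$ in round
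$t$, with $x_0^j=x_1^j$, and set
\[
c_t(j)=l_t(x^j_t)+d(x^j_{t-1},x^j_t)\in[0,B],\qquad\mu_t=\inner{p_t,c_t}.
\]
Run Algorithm~\ref{alg:toll} with
\[
\eta_j=\frac{\epsilon_j}{18B},\qquad
f_t(j)=\frac{\epsilon_j}{9}\big(\mu_t+c_t(j)\big),\qquad
w_1(0)=1000MT^2,\qquad w_1(j)=1\ \text{ for }j\ge1,
\]
and let $\ca$ play $x_t^{j_t}$. By the triangle inequality, its move in round
$t\ge2$ costs at most
$D\cdot1[j_t\ne j_{t-1}]+d(x^{j_t}_{t-1},x^{j_t}_t)$. Therefore
$\cost_I(\ca)\le S_I$.

We have $\mu_t\le\lambda_t\le\frac{11}{9}\mu_t$. So both $\lambda_t$ and
$c_t(j)+f_t(j)$ lie between $0$ and $2\max\{\mu_t,c_t(j)\}$, and the same is
true of $|r_t(j)|$. It follows that $|r_t(j)|\le2B$ and
$B\eta_j|r_t(j)|\le f_t(j)$. These two bounds give~\eqref{eq:cond}, and also
\[
f_t(j)+\eta_jr_t(j)^2\le3f_t(j)\le\frac{\epsilon_j}{3}\big(\lambda_t+c_t(j)\big).
\]
Substitute this in Lemma~\ref{lem:toll} and solve for
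$\sum_{t\in I}\lambda_t$. Since $1-\epsilon/3\ge2/3$ and
$\frac{1+\epsilon/3}{1-\epsilon/3}\le1+\epsilon$ for $\epsilon\in(0,1]$, we
get
\begin{equation}\label{eq:mult}
\cost_I(\ca)\le\sum_{t\in I}\lambda_t\le(1+\epsilon_j)\sum_{t\in I}c_t(j)
+\frac{27B}{\epsilon_j}\log\frac{W}{w_a(j)}.
\end{equation}

Part~2 follows, because $\sum_{t\in I}c_t(j)\le\cost_I(\ca_j)+D$,
$w_a(j)\ge1$ and $\log W=O(\log(mT))$. For part~1 take $j=0$ and $I=[T]$.
Then $\sum_tc_t(0)=\cost_{[T]}(\ca_\base)\le BT$. Moreover
$W\le w_1(0)+2MT$, so $\log(W/w_1(0))\le1/(500T)$. By~\eqref{eq:mult},
\[
\cost_{[T]}(\ca)-\cost_{[T]}(\ca_\base)\le\frac B4+\frac{108B}{500}\le\frac B2.
\qedhere
\]
\end{proof}

\begin{remark}\label{rem:DM}
Theorem~3.3 of~\cite{DM19}, under that paper's conventions that $D\ge1$ and
$T=2^K$, combines $\ca_\base$ with one algorithm for each scale
$\tau\in\{T,T/2,\ldots,1\}$ in time $O(\log T)$ per round. It asserts regret
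at most $D$ to $\ca_\base$ on $[T]$, and regret $O(D\sqrt{|I|\log T})$ to the
algorithm of scale $\tau$ whenever $\tau/2\le|I|\le\tau$. To recover it, give
that algorithm the parameter $\epsilon=\min\{1,\sqrt{(\log T)/\tau}\}$. The
first assertion is part~1 of Theorem~\ref{thm:combine}, as $B\le2D$. For the
second, note that every algorithm has cost at most $B|I|$ on $I$. This is
already enough if $\tau\le\log T$. Otherwise, part~2 bounds the regret by
$\epsilon B|I|+O(B\log(T)/\epsilon)=O(D\sqrt{|I|\log T})$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:mts}]
Let $\ca_\base$ be the given algorithm and let $\cb$ be the algorithm of
Theorem~\ref{thm:main}. Apply Theorem~\ref{thm:combine} with $m=K+1$ and
$\epsilon_j=2^{1-j}$, where $\ca_1,\ldots,\ca_m$ all follow a single run of
$\cb$. The additional time per round is $O(N\log T)$, and by part~1 the
combined algorithm $\ca$ is $\alpha$-competitive.

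If $|I|\le\log T$, the regret is at most $B|I|\le D|I|+\sqrt{|I|\log T}$.
Otherwise choose $\epsilon_j$ within a factor of $2$ of
$\min\{1,\sqrt{B\log(T)/|I|}\}$, which lies in $[1/T,1]$. Since
$\cost_I(\cb)\le2|I|$, part~2 gives
\[
\cost_I(\ca)-\cost_I(\cb)\le2\epsilon_j|I|+O\left(\frac{B\log T}{\epsilon_j}\right)
=O\left(\sqrt{B|I|\log T}+D\log T\right).
\]
Adding the regret bound of $\cb$ on $I$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BB00}
A.~Blum and C.~Burch.
On-line learning and the metrical task system problem.
{\em Machine Learning}, 39(1):35--58, 2000.

\bibitem{CMS07}
N.~Cesa-Bianchi, Y.~Mansour and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
{\em Machine Learning}, 66:321--352, 2007.

\bibitem{CLW21}
L.~Chen, H.~Luo and C.-Y.~Wei.
Impossible tuning made possible: a new expert algorithm and its applications.
In {\em COLT}, 2021.

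\bibitem{DGS15}
A.~Daniely, A.~Gonen and S.~Shalev-Shwartz.
Strongly adaptive online learning.
In {\em ICML}, 2015. arXiv:1502.07073.

\bibitem{DM19}
A.~Daniely and Y.~Mansour.
Competitive ratio versus regret minimization: achieving the best of both worlds.
In {\em ALT}, 2019. Statement numbers refer to arXiv:1904.03602.

\bibitem{EKMW08}
E.~Even-Dar, M.~Kearns, Y.~Mansour and J.~Wortman.
Regret to the best vs.\ regret to the average.
{\em Machine Learning}, 72:21--37, 2008.

\bibitem{GSE14}
P.~Gaillard, G.~Stoltz and T.~van Erven.
A second-order bound with excess losses.
In {\em COLT}, 2014. arXiv:1402.2044.

\bibitem{HW98}
M.~Herbster and M.~K.~Warmuth.
Tracking the best expert.
{\em Machine Learning}, 32:151--178, 1998.

\bibitem{JEQZ26}
A.~Jacobsen, E.~Esposito, H.~Qiu and M.~Zhang.
Strongly adaptive online learning with time-varying movement costs.
arXiv:2610.32740, 2026.

\bibitem{KP11}
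M.~Kapralov and R.~Panigrahy.
Prediction strategies without loss.
In {\em NIPS}, 2011.

\bibitem{KE15}
W.~M.~Koolen and T.~van Erven.
Second-order quantile methods for experts and combinatorial games.
In {\em COLT}, 2015.

\bibitem{LZ26}
H.~Li and L.~Zhang.
Smoothed online learning with strongly convex losses.
arXiv:2612.24094, 2026.

\bibitem{LW94}
N.~Littlestone and M.~K.~Warmuth.
The weighted majority algorithm.
{\em Information and Computation}, 108(2):212--261, 1994.

\bibitem{SNL14}
A.~Sani, G.~Neu and A.~Lazaric.
Exploiting easy data in online optimization.
In {\em NIPS}, 2014.

\bibitem{ZJYY22}
L.~Zhang, W.~Jiang, J.~Yi and T.~Yang.
Smoothed online convex optimization based on Discounted-Normal-Predictor.
In {\em NeurIPS}, 2022. arXiv:2205.00741.

\bibitem{ZCP22}
Z.~Zhang, A.~Cutkosky and I.~Ch.~Paschalidis.
Adversarial tracking control via strongly adaptive online learning with memory.
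In {\em AISTATS}, 2022. arXiv:2102.01623.

\end{thebibliography}
\end{document}
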